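\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[hidelinks]{hyperref}

\newcommand{\RR}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\cT}{\mathcal T}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\polylog}{polylog}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Matrix Completion from Arbitrary Observation Patterns:\\ Identifiability Is Almost Enough}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
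\maketitle

\begin{abstract}
Matrix completion has an algorithmic theory, which mostly requires the observed positions to look random, and an algebraic theory, which describes what an arbitrary pattern determines but gives no general efficient method to compute it. We show that for matrices with random singular vectors, the two agree up to a polylogarithmic factor in the rank. Let $M^*$ have rank $r$, random singular vectors and arbitrary singular values. We give a polynomial-time algorithm that, for \emph{every} observation pattern, recovers with high probability \emph{every} entry that the pattern generically determines at rank $r\polylog n$. Entries that are not determined at rank $r$ cannot be recovered at all. No sampling model, spectral gap or degree condition is assumed. As consequences, every $r^2\polylog n$-connected pattern can be completed efficiently, and $m$ samples from any distribution on the positions give the exact value of a fresh entry except with probability about $nr\polylog(n)/m$. The algorithm solves a sequence of weighted convex surrogates in which previously completed submatrices act as single nodes.
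\end{abstract}

\section{Introduction}

Matrix completion (MC) asks for a rank-$r$ matrix $M^*\in\RR^{n_1\times n_2}$ given its entries on a set $\Omega\subseteq[n_1]\times[n_2]$. The problem is well understood when $\Omega$ is uniformly random. In applications, however, $\Omega$ is dictated by users, sensors or networks, and it may have clusters, bottlenecks and very unequal degrees.

One would like a guarantee that asks only that the observations determine the answer. Ma \cite{ma} recently pursued this goal by perturbing the observation mask. That work shows that, under an identifiability condition, global minimizers of the perturbed problem are close to $M^*$. It then studies an over-parametrized landscape, and leaves a complete runtime and recovery guarantee open. The standard notion of identifiability for a pattern is the following.

\begin{definition}[Completable closure \cite{sc,ktt}]\label{def:closure}
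Fix vectors $a_i,b_j\in\RR^k$, for $i\in[n_1]$ and $j\in[n_2]$, with algebraically independent coordinates. A \emph{flex} of $\Omega$ is a family $\dot a_i,\dot b_j\in\RR^k$ such that
\begin{equation}\label{eq:flex}
\ip{\dot a_i}{b_j}+\ip{a_i}{\dot b_j}=0
\end{equation}
for all $(i,j)\in\Omega$. The \emph{closure} $\cl_k(\Omega)$ is the set of positions at which every flex of $\Omega$ satisfies \eqref{eq:flex}. We call $\Omega$ \emph{completable at rank $k$} if $\cl_k(\Omega)$ contains all positions.
\end{definition}

For a generic rank-$k$ matrix, $\cl_k(\Omega)$ consists of the entries that the observations determine up to finitely many values \cite{ktt}. Some assumption on $M^*$ is unavoidable, since a matrix supported on one unobserved entry is invisible. We use the model of Cand\`es and Recht.

\begin{definition}[Random orthogonal model \cite{cr}]\label{def:rom}
$M^*=U_0\Sigma V_0^\top$, where $U_0$ and $V_0$ are independent uniformly random matrices with $r$ orthonormal columns, and $\Sigma$ is an arbitrary, unknown, positive diagonal matrix.
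\end{definition}

In this model the row and column spaces are almost surely generic. By the constant rank theorem, each entry outside $\cl_r(\Omega)$ then takes a continuum of values among rank-$r$ completions. Our main result, Theorem~\ref{thm:main}, is a near converse. With $n=n_1+n_2$:
\begin{quote}
\emph{For every $\Omega$, all entries in $\cl_{r\polylog n}(\Omega)$ can be recovered in polynomial time, with high probability over $M^*$.}
\end{quote}

\subsection{Related Works}

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lll}
\toprule
Approach & Pattern & Matrix\\
\midrule
Nuclear norm \cite{hariri,yan} & uniformly random & incoherent\\
Universal completion \cite{bj} & regular, large spectral gap & strongly incoherent\\
Reweighting \cite{cg,kelner} & contains a uniformly random pattern & incoherent\\
Solving minors \cite{ktt} & chain of minors with one missing entry & generic\\
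Lasserre lifting \cite{cd} & any connected pattern & rank one, no zeros\\
This paper & any pattern completable at rank $r\polylog n$ & random singular vectors\\
\bottomrule
\end{tabular}
\caption{Conditions for efficient recovery of the whole matrix. The earlier results assume less randomness of the matrix, and restrict the pattern or the rank.}
\label{tab:compare}
\end{table}

\subsubsection*{Recovery Guarantees}

For uniform sampling, the line of work in \cite{cr,ct,gross} has reached the optimal order $\mu_0rn\log n$ for $\mu_0$-incoherent matrices \cite{hariri,yan}. Table~\ref{tab:compare} lists guarantees for other patterns. Max-norm and nuclear-norm methods also give approximate recovery for deterministic patterns \cite{hss,chatterjee}, for general sampling distributions \cite{fs} and for adversarial orders of arrival \cite{hks}. Those results bound an average loss. When both the pattern and the matrix are adversarial, completion is computationally hard even if the rank is relaxed \cite{hmrw,ch}.

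\subsubsection*{Identifiability}

Singer and Cucuringu \cite{sc} connected completability with rigidity theory. Kir\'aly, Theran and Tomioka \cite{ktt} developed the entrywise theory, and Pimentel-Alarc\'on, Boston and Nowak \cite{pbn} gave combinatorial conditions on $\Omega$. Membership in $\cl_r(\Omega)$ can be tested by randomized linear algebra, but the general method for finding the value of an entry solves polynomial systems. The efficient special case in \cite{ktt} cannot start on a pattern without $4$-cycles when $r\ge2$. To our knowledge, no polynomial-time guarantee in terms of the closure of an arbitrary pattern was known for any $r\ge2$.

\subsubsection*{Earlier Ideas Used in the Proof}

Weighting the nuclear norm by sampling marginals is due to Salakhutdinov and Srebro \cite{ss}. Building a dual certificate as a series and bounding it by trace moments follows \cite{cr,ct}, and inexact certificates come from \cite{gross}. In those works the moments are taken over $\Omega$. Here $\Omega$ is fixed and they are taken over the singular vectors. Treating a completed submatrix as one object comes from body--bar rigidity \cite{tay}. We find expanders by the density argument of \cite{ks,shs}, and we use the logarithmic bound for triangular truncation \cite{kp}.

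\subsection{Notation}

Rows and columns are called \emph{vertices}, so $\Omega$ is a bipartite graph. We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator (or Hilbert space), Frobenius and nuclear norms, $\sigma_k(\cdot)$ for the $k$-th singular value, and $^\top$ for adjoints. A \emph{contraction} has operator norm at most one. For a sufficiently large absolute constant $C_0$, put
\begin{equation}\label{eq:params}
\ell=\lceil C_0\log n\rceil,\qquad s=r\ell^{32},\qquad d=600s,\qquad D=32d,\qquad R=r\ell^{34}.
\end{equation}
If $R\ge\min\{n_1,n_2\}$ then $\cl_R(\Omega)=\Omega$ and there is nothing to recover. We therefore assume $R<\min\{n_1,n_2\}$. All proofs are in Appendix~\ref{app}.

\section{The Surrogate Formulation}

Consider two fully observed diagonal blocks joined by a few scattered entries. Each block determines its own factors up to an invertible $r\times r$ matrix, so about $r^2$ joining entries are needed. A spectral condition on $\Omega$ cannot detect them when the blocks are large. They become visible once each block is treated as one unknown. This suggests three steps.
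\begin{enumerate}[nosep,leftmargin=*]
\item \textbf{Surrogate construction.} We define a convex program on a graph whose nodes are single vertices or groups of vertices from a completed submatrix.
\item \textbf{Surrogate accuracy.} We prove that it is exact when this graph is a weak expander.
\item \textbf{Merging.} We show that such a graph can always be found, as long as some entry of $\cl_R(\Omega)$ is unknown.
\end{enumerate}

\begin{definition}[Patch]\label{def:patch}
A \emph{patch} is a finite set $\cE$ of \emph{links}, with a probability distribution $\pi$, a position $(i_e,j_e)$ for each link $e$, and two partitions of $\cE$, into \emph{row nodes} and \emph{column nodes}. Positions may repeat. Each node is declared \emph{simple} or \emph{compound}. In a row node, $i_e$ is the \emph{near end} of $e$ and $j_e$ is its \emph{far end}. In a column node the roles are reversed. All links in a simple node have the same near end.

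Let $\E_1,\E_2$ be the conditional expectations on $L^2(\pi)$ given the row node and the column node. The patch is \emph{admissible} if the following hold.
\begin{enumerate}[label=(A\arabic*),nosep]
\item Under $\pi$ conditioned on any node, the far end takes each value with probability at most $1/s$. In a compound node the same holds for the near end, and the position takes each value with probability at most $1/s^2$.
\item $\|\E_1\E_2-\E_\pi\|\le1-\ell^{-2}$.
\item $\pi_e\ge n^{-7}$ for every link.
\end{enumerate}
\end{definition}

Let $\cL_1\subseteq L^2(\pi)$ consist of the functions that are constant on each simple row node and, on each compound row node, are a linear combination of the functions $e\mapsto M^*_{i_ej}$, $j\in[n_2]$. The combination may depend on the node. Define $\cL_2$ symmetrically, and let $\Pi_1,\Pi_2$ be the orthogonal projections onto these spaces. Almost surely any $r$ columns of $M^*$ span its column space. Hence $\cL_1$ can be computed if the rows of each compound row node are known in $r$ common columns, and similarly for $\cL_2$.

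We identify a kernel $Z:\cE\times\cE\to\RR$ with the operator $Zf(e)=\sum_{e'}\pi_{e'}Z(e,e')f(e')$. Its norms are those of the matrix $(\sqrt{\pi_e\pi_{e'}}Z(e,e'))$. The true kernel is $Z^*(e,e')=M^*_{i_ej_{e'}}$, and the surrogate is the semidefinite program
\begin{equation}\label{eq:sur}
\min_Z\ \|Z\|_*\quad\text{subject to}\quad Z=\Pi_1Z\Pi_2,\qquad Z(e,e)=M^*_{i_ej_e}\quad(e\in\cE).
\end{equation}

\section{Quality of the Surrogate}

\begin{theorem}[Exactness on admissible patches]\label{thm:patch}
Fix an admissible patch and draw $M^*$ as in Definition~\ref{def:rom}. With probability at least $1-n^{-20}$, every $Z=\Pi_1Z\Pi_2$ satisfies
\begin{equation}\label{eq:sharp}
\|Z-Z^*\|_F\le n^{O(1)}\Big(\max_e|Z(e,e)-Z^*(e,e)|+\big(\|Z\|_*-\|Z^*\|_*\big)_+\Big).
\end{equation}
In particular, $Z^*$ is the unique solution of \eqref{eq:sur}.
\end{theorem}

When all nodes are simple, this says that degree-weighted nuclear norm minimization succeeds on any bipartite graph with minimum degree $s$ and normalized spectral gap $\ell^{-2}$. It matters that the gap may tend to zero, because such weak expanders can be found in every graph of large average degree. It also matters that compound nodes are allowed, because they let us continue past bottlenecks.

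The proof writes each relevant trace as an average, over a random walk on the patch, of products of matrices $gg^\top$ with $g$ Gaussian. If the walk meets only distinct vertices, every factor averages to the identity. Each repeated vertex costs a factor of at most $r$ and has probability at most $1/s$. This is why $s$ can be nearly linear in $r$.

\section{The Computational Solution via Merging}

We describe the algorithm for one target position $(i_0,j_0)$, and run it for every target. Its state consists of the surviving vertices, a set $K$ of known entries among them, and a set of \emph{blocks}. A block is a rectangle $I\times J\subseteq K$ with $|I|,|J|\ge d$. Blocks may overlap, and equal blocks are identified. Initially all vertices survive, $K=\Omega$, and there are no blocks.

A known entry is \emph{free} if it lies in no block. The \emph{load} of a vertex is the number of its free entries plus $d$ times the number of blocks containing it. Each vertex other than $i_0,j_0$ that lies in a block and has load less than $D$ is assigned one of its blocks as its \emph{owner}. It is \emph{private} to that block if it lies in no other block.

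The state defines a weighted bipartite multigraph $\cH$. Each vertex without an owner gives a simple node. Each block gives a compound row node and a compound column node. The \emph{home} of a vertex is its simple node, or the node of its owner on the same side. The links of $\cH$ are as follows.
\begin{itemize}[nosep,leftmargin=*]
\item A free entry $(i,j)$ gives a link of weight one between the homes of $i$ and $j$.
\item If $i$ is a row of a block $I\times J$ that does not own it, then $i$ sends a \emph{bundle} from its home to the column node of the block. The bundle has one link of weight $d/|J|$ at each position $(i,j)$, $j\in J$. Columns send bundles symmetrically.
\end{itemize}
An induced subgraph of $\cH$ with positive degrees is a patch, with $\pi$ proportional to the weights. All the data needed for its program \eqref{eq:sur} are known.

\paragraph{Algorithm.}
If $(i_0,j_0)\in K$, return its value. Otherwise, if only $i_0$ and $j_0$ survive, abstain. Otherwise perform the first applicable step below, and repeat.
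\begin{enumerate}[nosep,leftmargin=*]
\item \textbf{Absorb.} Suppose $I\times J$ is a block and a row $i\notin I$ is known on a set $J_0\subseteq J$ of $r$ columns. Take $I_0\subseteq I$ of size $r$, compute $M^*_{iJ}=M^*_{iJ_0}(M^*_{I_0J_0})^{-1}M^*_{I_0J}$, and add these entries to $K$ and $i$ to $I$. Treat columns symmetrically.
\item \textbf{Delete a vertex} other than $i_0,j_0$ that lies in no block and has load less than $D$.
\item \textbf{Delete the private vertices} of a block whose two nodes have total weighted degree less than $d^2$.
\item \textbf{Merge.} Find an admissible induced subgraph of $\cH$ by Lemma~\ref{lem:exists}, and solve \eqref{eq:sur}. This gives $M^*$ on $I'\times J'$, where $I'$ and $J'$ are the rows and columns of its links. Add $I'\times J'$ to $K$. If the patch has no compound node, make $I'\times J'$ a new block.
\end{enumerate}
After a deletion, restrict $K$ and the blocks to the surviving vertices, and discard blocks with a side smaller than $d$. Their surviving entries stay in $K$.

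All choices are made deterministically from the positions, without looking at the values. The patches are therefore independent of $M^*$.

\begin{lemma}[Deletions are safe]\label{lem:delete}
Steps 2 and 3 remove at least one vertex and preserve the property $(i_0,j_0)\in\cl_R(K)$.
\end{lemma}

\begin{lemma}[A patch exists]\label{lem:exists}
Suppose Step 4 is reached with at most $n^3$ blocks. Then one can find, in polynomial time, an admissible induced subgraph of $\cH$ whose simple nodes have degree at least $2d$.
\end{lemma}

\begin{lemma}[Progress]\label{lem:progress}
The algorithm creates at most $n^3$ blocks and stops after at most $2n^3$ merges and $n^4$ absorptions.
\end{lemma}

Together with Theorem~\ref{thm:patch}, these lemmas give the main result.

\begin{theorem}[Main Result]\label{thm:main}
Let $\Omega\subseteq[n_1]\times[n_2]$ be any fixed pattern, let $M^*$ follow the random orthogonal model of rank $r$, and let $R=r\lceil C_0\log n\rceil^{34}$. Given $r$ and $M^*_\Omega$, the algorithm returns values on a set of positions that depends only on $\Omega$ and $r$, and that contains $\cl_R(\Omega)$. With probability at least $1-n^{-10}$, all returned values are exact.

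The algorithm solves polynomially many linear systems and semidefinite programs of polynomial size. In the bit model, if the singular values lie in $[2^{-b},2^b]$, it attains accuracy $2^{-b}$ in time polynomial in $n$ and $b$, with the same probability.
\end{theorem}

The first consequence concerns full recovery. It also covers positive semidefinite matrices, the setting of \cite{ma}.

\begin{corollary}[Full recovery]\label{cor:full}
If $\Omega$ is completable at rank $R$, or is $R^2$-vertex-connected as a bipartite graph, then the algorithm recovers all of $M^*$ with probability at least $1-n^{-10}$. The same holds for $M^*=U_0\Sigma U_0^\top$ if, in addition, $\Omega$ contains no diagonal position.
\end{corollary}

The connectivity bound is optimal up to logarithms. Two large complete blocks joined by $r^2-1$ entries in distinct rows and columns form an $(r^2-1)$-connected pattern. It is not completable at rank $r$, since a change of basis in one block has $r^2$ parameters. For distance geometry, Vill\'anyi \cite{villanyi} proved that quadratic connectivity implies generic uniqueness.

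\begin{corollary}[Arbitrary distributions and orders]\label{cor:dist}
Let $M^*$ follow the random orthogonal model.
\begin{enumerate}[label=(\roman*),nosep]
\item Observe $m$ positions drawn independently from any fixed distribution, unknown to the algorithm. The entry at a fresh position from that distribution is recovered exactly with probability at least $1-Rn/(m+1)-n^{-10}$.
\item Reveal the entries one at a time in any fixed order. With probability at least $1-n^{-8}$, all but at most $Rn$ of them are computed exactly before they are revealed.
\end{enumerate}
\end{corollary}

For comparison, rank-$r$ matrices have $r(n-r)$ degrees of freedom.

\paragraph{Limitations.}
The singular vectors must be random and independent of $\Omega$. In particular they are incoherent with high probability. The exponent $34$ has not been optimized, and it makes the result purely asymptotic. Our error bound grows exponentially with the number of merges. This is enough for polynomial bit complexity, but it is not a useful guarantee under statistical noise.

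\section{Conclusion}

For matrices with random singular vectors, no observation pattern separates identifiability from efficient recovery by more than a polylogarithmic factor in the rank. It remains open whether a constant factor suffices, and whether one can obtain noise guarantees that are near-optimal for every pattern.

\appendix
\section{Proof Details}\label{app}

Constants in $O(\cdot)$ are absolute and do not depend on $C_0$. We repeatedly use that $\ell/\log n$ is a large constant and that $\ell^{34}\le n$. Put
\[
\theta=\ell^{-10},\qquad t=\ell^3.
\]

\subsection{Auxiliary Results}

\paragraph{Gaussian representation.}
Give each vertex $x$ an independent vector $g_x\sim N(0,I_r)$, and put $W_x=g_xg_x^\top-I$. Let $U$ and $V$ collect the vectors of the rows and of the columns. For a link $e$, write $u_e=g_{i_e}$ and $v_e=g_{j_e}$. Define
\[
\bar C_1=U^\top U/n_1,\quad \bar C_2=V^\top V/n_2,\quad C_1=\E_\pi u_eu_e^\top,\quad C_2=\E_\pi v_ev_e^\top .
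\]
After rescaling $\Sigma$, we may take $M^*=U\bar C_1^{-1/2}\Sigma\bar C_2^{-1/2}V^\top$. Almost surely, $\cL_1$ is the space of functions that are linear in $u_e$ on each row node, and similarly for $\cL_2$.

\paragraph{Spread tuples.}
Consider a consistent system of equations of the forms $x_a=x_b$ and $x_a=y$, in unknown vertices $x_1,\dots,x_k$, with fixed vertices $y$. It partitions the unknowns into classes, some of which are pinned to a fixed vertex. Its \emph{rank} is $k$ minus the number of unpinned classes. A random tuple is \emph{spread} if it satisfies each such system of rank $m$ with probability at most $s^{-m}$.

Permutations, subtuples and mixtures of spread tuples are spread. If $x$ is spread, and $x'$ is spread conditionally on data that determine $x$, then $(x,x')$ is spread. Indeed, a system of rank $m$ induces a system of some rank $m_1$ on $x$, and once $x$ is fixed it leaves a system of rank $m-m_1$ on $x'$.

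\paragraph{Monomials.}
A \emph{monomial of degree $k$} is a matrix polynomial in the Gaussians of the form
\[
F=\E_\xi\big[T_0W_{x_1}T_1\cdots W_{x_k}T_k\big].
\]
Here $\xi=(x_1,\dots,x_k,T_0,\dots,T_k)$ is a finitely supported auxiliary random variable, independent of the Gaussians. The tuple $(x_1,\dots,x_k)$ is spread, and the $T_a$ are $r\times r$ contractions. Monomials of a given degree form a symmetric convex set that is closed under transposition. A product of monomials is a monomial, and the degrees add.

For a polynomial $\phi(z)=\sum c_kz^k$ with $c_k\ge0$, write $F\prec\phi$ if $F=\sum c_kF_k$ with $F_k$ a monomial of degree $k$. These bounds add and multiply. The matrices $\bar C_h-I$ and $C_h-I$ are monomials of degree one. For $C_h-I$, this holds because $i_e$ is a far end in every column node and $j_e$ is a far end in every row node.

\begin{lemma}[Collision bound]\label{lem:wick}
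A monomial of degree $k\le\ell^6/2$ satisfies $|\E\tr F|\le r\theta^k$. If the product inside $\E_\xi$ is cut into two pieces and the trace is replaced by the product of their traces, the bound is $r^3\theta^k$.
\end{lemma}

\paragraph{Draws.}
A \emph{row draw} from a link $e$ samples $e'$ from $\pi$ conditioned on the row node of $e$. Let $\alpha=1$ if that node is compound and $\alpha=0$ otherwise. The two \emph{factors} of the draw are
\[
P=I+\alpha W_{i_{e'}},\qquad P'=I+W_{j_{e'}}.
\]
A \emph{column draw} is defined symmetrically, with $P=I+W_{i_{e'}}$ and $P'=I+\alpha W_{j_{e'}}$. When $\alpha=0$, we replace the label of the unused $W$ by an independent uniform vertex on the same side. By (A1), the two labels of a draw are then spread, conditionally on the past. Hence the labels of any sequence of draws form a spread tuple.

Let $k_1(e,e')$ equal $\ip{u_e}{u_{e'}}$ in compound row nodes and $1$ in simple ones. Define $k_2$ on column nodes in the same way, using $v$. Then
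\begin{equation}\label{eq:transport}
k_1(e,e')u_{e'}=Pu_e\ \text{ for a row draw},\qquad k_2(e,e')v_{e'}=P'v_e\ \text{ for a column draw}.
\end{equation}
Averaging over a row draw $e'$ from $e$, define positive semidefinite operators on $L^2(\pi)$ by
\[
Q_1f(e)=\E\,k_1(e,e')f(e'),\qquad \Gamma_1f(e)=\E\,k_1(e,e')\ip{v_e}{v_{e'}}f(e').
\]
Define $Q_2$ and $\Gamma_2$ symmetrically. A \emph{field} is a map $A:\cE\to\RR^{r\times r}$. Put
\[
\omega_A(e)=u_e^\top A(e)v_e,\qquad G_A=Q_1^{1/2}\,\omega_A\,Q_2^{1/2},
\]
where $\omega_A$ acts by multiplication.

\begin{lemma}[Operator estimates]\label{lem:ops}
For an admissible patch, each of the following estimates holds with probability at least $1-n^{-40}$.
\begin{enumerate}[label=(\alph*),nosep]
\item A given monomial of degree one has norm at most $2\theta$. The average of $u_eu_e^\top\otimes v_ev_e^\top$ over a given compound node is within $6\theta$ of the identity.
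\item $\|G_A\|\le3\theta^k$ for a given field whose values are monomials of degree $k\le3\ell^4$.
\item Both $\sigma_{r+1}(G_I)$ and $\sigma_{r^2+1}(\Gamma_1^{1/2}\Gamma_2^{1/2})$ are at most $1-1/(4t)$.
\end{enumerate}
\end{lemma}

The next lemma removes the dependence on the singular values. Let $O$ be the polar factor of $Z^*$, obtained by replacing its nonzero singular values by one.

\begin{lemma}[Polar factor]\label{lem:polar}
Let $\psi(z)=\sum_{k=1}^\ell(\ell^2z)^k$. There are matrix polynomials $\hat B_1,\hat B_2$ with $\hat B_h-I\prec\psi$ and the following property. Whenever $\bar C_1,\bar C_2,C_1,C_2$ are within $2\theta$ of $I$, there are matrices $B_h$ with $\|B_h-\hat B_h\|\le2^{-\ell}$ such that
\begin{equation}\label{eq:polar}
\sum_{e'}\pi_{e'}O(e,e')v_{e'}=B_1^\top u_e,\qquad \sum_e\pi_eO(e,e')u_e=B_2v_{e'} .
\end{equation}
\end{lemma}

The last two lemmas are used to analyze the merging procedure.

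\begin{lemma}[Independent tensors]\label{lem:tensor}
Let $F$ be a set of at most $D^2$ positions, with at most $D$ in each row and column. For generic vectors $a_i$ and $b_j$ in spaces of dimension at least $D\ell$, the tensors $a_i\otimes b_j$, $(i,j)\in F$, are linearly independent.
\end{lemma}

\begin{lemma}[Finding an expander]\label{lem:expander}
Suppose a weighted multigraph has node sizes $\nu(x)\ge16$, and total edge weight between $\frac18\sum_x\nu(x)$ and $n^6$. In polynomial time one can find a nonempty induced subgraph in which each node has degree at least $\nu(x)/16$, and whose normalized adjacency matrix has second eigenvalue at most $1-\ell^{-2}$.
\end{lemma}

\subsection{Missing Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:wick}]
The case $k=0$ is immediate. Fix $\xi$. Each factor $W_{x_a}$ has two Gaussian legs. By Wick's formula, the expected trace is a sum over pairings of the $2k$ legs. Subtracting $I$ in each factor removes exactly the pairings that join the two legs of some factor.

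A remaining pairing arranges the factors into $c\le k/2$ cycles. It contributes only if the labels are constant on each cycle. This is a system of rank $k-c$, so it holds with probability at most $s^{-(k-c)}$ over $\xi$.

The contribution is a product of traces of contractions, one for each closed loop of matrix indices. The pairing that joins the two legs of every factor has one loop. Our pairing is obtained from it by $k-c$ switches of two pairs, and each switch adds at most one loop. The contribution is therefore at most $r^{1+k-c}$ in absolute value. There are at most $(2k)^k$ pairings, so
\[
|\E\tr F|\le r(2k)^k(r/s)^{k/2}\le r\theta^k .
\]
For two traces, use $\tr X\tr X'=\sum_{a,b\le r}\tr(X\mathbf e_a\mathbf e_b^\top X'\mathbf e_b\mathbf e_a^\top)$, where the $\mathbf e_a$ are the standard basis vectors.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ops}]
By Markov's inequality, $\E\|X\|^{2\ell}\le n^{10}\eta^{2\ell}$ implies $\|X\|\le2\eta$, except with probability $n^{10}4^{-\ell}\le n^{-50}$.

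(a) For a monomial $F$, apply Lemma~\ref{lem:wick} to $(FF^\top)^\ell$. For a compound node, the deviation is the average of $W_{i_e}\otimes I+I\otimes W_{j_e}+W_{i_e}\otimes W_{j_e}$. The trace of its $2\ell$-th power expands into $3^{2\ell}$ averages of products of two traces, each of degree between $2\ell$ and $4\ell$. Its expectation is at most $r^3(3\theta)^{2\ell}$.

(b) Let $e_0,e_1,\dots$ be a walk whose odd steps are row draws and whose even steps are column draws. Let $P_h,P_h'$ be the factors of step $h$. We have $\tr(G_AG_A^\top)^\ell=\tr(Q_1\omega_AQ_2\omega_A)^\ell$, and by \eqref{eq:transport} this equals
\begin{equation}\label{eq:trace}
\sum_{e_0}\E_{\rm walk}\Big[\mathbf 1_{e_{2\ell}=e_0}\ \tr\prod_{h=1,3,\dots,2\ell-1}P_h\,A(e_h)\,P_h'\,P_{h+1}'\,A(e_{h+1})^\top P_{h+1}\Big].
\end{equation}
Given the walk, sample the auxiliary variables of the $2\ell$ values of $A$ independently. All the labels together are spread. Expand the $4\ell$ factors $P_h,P'_h$, and absorb the indicator and the coefficients $\alpha$ into the contractions. For each $e_0$ we obtain the trace of a matrix that is $\prec(1+z)^{4\ell}z^{2\ell k}$. Its degree is at most $\ell^6/2$, and $|\cE|\le n^7$. So the expectation of \eqref{eq:trace} is at most $n^7r(1+\theta)^{4\ell}\theta^{2\ell k}$, which proves (b).

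(c) The walk from $e_1$ to $e_{2t}$ has the self-adjoint transition operator $\E_2(\E_1\E_2)^{t-1}$. Averaging over this walk, define self-adjoint operators
\[
Nf(e_1)=\E\,\ip{u_{e_1}}{u_{e_{2t}}}f(e_{2t}),\qquad
N'f(e_1)=\E\,\ip{u_{e_1}}{u_{e_{2t}}}\ip{v_{e_1}}{v_{e_{2t}}}f(e_{2t}),
\]
and set
\[
\Delta=(G_IG_I^\top)^t-Q_1^{1/2}NQ_1^{1/2},\qquad
\Delta'=(\Gamma_1^{1/2}\Gamma_2\Gamma_1^{1/2})^t-\Gamma_1^{1/2}N'\Gamma_1^{1/2}.
\]
By cyclicity, their powers have the same traces as the powers of $(Q_1\omega_IQ_2\omega_I)^t-Q_1N$ and of $(\Gamma_1\Gamma_2)^t-\Gamma_1N'$. Write the trace of the $2\ell$-th power as in \eqref{eq:trace}, using a closed walk made of $2\ell$ segments of length $2t$. By \eqref{eq:transport}, a segment contributes the following matrix to the product inside the trace:
\[
\begin{array}{ll@{\qquad}ll}
(Q_1\omega_IQ_2\omega_I)^t: & \prod_{h\text{ odd}}P_hP_h'P_{h+1}'P_{h+1}, & Q_1N: & P_1P_{2t},\\[3pt]
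(\Gamma_1\Gamma_2)^t: & (P_1\cdots P_{2t})\otimes(P_1'\cdots P_{2t}'), & \Gamma_1N': & P_1P_{2t}\otimes P_1'v_{e_{2t}}v_{e_{2t}}^\top .
\end{array}
\]
Here $v_{e_{2t}}v_{e_{2t}}^\top$ equals $P'_{2t}$ if the last node is compound, and $P'_{2t-1}$ if it is simple.

In each line, the second expression is thus the first with some of its $4t$ factors replaced by $I$. After expansion in the $W$'s, their difference is a sum over \emph{nonempty} subsets of these factors, with coefficients in $\{0,1\}$ that depend on the walk. Lemma~\ref{lem:wick} bounds both $\E\tr\Delta^{2\ell}$ and $\E\tr(\Delta')^{2\ell}$ by
\[
n^7r^3\big((1+\theta)^{4t}-1\big)^{2\ell}.\]
So $\|\Delta\|,\|\Delta'\|\le1/4$, except with probability $2n^{-50}$.

By the proof of (a) we may also assume $\|\bar C_h\|\le2$, which gives $\|g_x\|^2\le2n$ for all $x$. By (A2), the transition operator is within $(1-\ell^{-2})^{t-1}\le2e^{-\ell}$ of $\E_\pi$. Replacing it by $\E_\pi$ turns $N$ and $N'$ into operators of rank at most $r$ and $r^2$. It changes $Q_1^{1/2}NQ_1^{1/2}$ and $\Gamma_1^{1/2}N'\Gamma_1^{1/2}$ by $O(n^4e^{-\ell})\le1/4$. Both singular values in (c) are therefore at most $2^{-1/(2t)}\le1-1/(4t)$.
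\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:polar}]
Order the diagonal entries $\lambda_1\le\dots\le\lambda_r$ of $\Sigma$, and define
\[
\mathcal S(X)_{ab}=\frac{\lambda_a}{\lambda_a+\lambda_b}X_{ab},\qquad \mu=\lceil\log_2(r+1)\rceil .
\]
We first show that $\mathcal S/\mu$ is an average of maps $X\mapsto TXT'$ with contractions $T,T'$. If $\Pr(\zeta>x)=1/(1+x)$ for $x\ge0$, then $\lambda_a/(\lambda_a+\lambda_b)=\Pr(\lambda_b<\zeta\lambda_a)$. For fixed $\zeta$, this event has the form $b-1<f(a)$ with $f(a)\in\{0,\dots,r\}$. Split it into $\mu$ cases, according to the highest binary digit at which $b-1$ and $f(a)$ differ. The indicator of each case has the form $\beta_a\beta'_b\mathbf 1_{p(a)=p'(b)}$, where $\beta,\beta'$ are $\{0,1\}$-valued and $p,p'$ record the higher digits. It equals the average of $(\beta_a\varepsilon_{p(a)})(\beta'_b\varepsilon_{p'(b)})$ over independent random signs $\varepsilon$. This proves the claim.

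Now regard $\bar C_1-I,\bar C_2-I,C_1-I,C_2-I$ as four symmetric matrix variables $E_1,\dots,E_4$. A \emph{word} of length $k$ is a product $T_0E_{h_1}T_1\cdots E_{h_k}T_k$ with fixed contractions. On the span of these words, let $|\cdot|_k$ be the norm whose unit ball is their convex hull. The formal series $F=\sum_kF_k$ with
\[
|F|:=\sum_k\ell^{-2k}|F_k|_k<\infty
\]
form a Banach algebra. In it, transposition is isometric and $\mathcal S$ has norm at most $\mu$. By the binomial series, $\tilde C_h=\bar C_h^{-1/2}C_h\bar C_h^{-1/2}$ satisfies $|\tilde C_h-I|=O(\ell^{-2})$. Consider the equation
\begin{equation}\label{eq:fixed}
X=\mathcal S\Big(\tilde C_2-I-(I+X)^\top(\tilde C_1-I)(I+X)-X^\top X\Big).
\end{equation}
The right side maps a ball of radius $O(\mu\ell^{-2})$ into itself, with Lipschitz constant $O(\mu^2\ell^{-2})\le1/2$. So \eqref{eq:fixed} has a solution in that ball, with no constant term. Put
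\[
\tilde B=I+X,\qquad B_1=\bar C_1^{-1/2}\tilde B\bar C_2^{1/2},\qquad B_2=C_1B_1C_2^{-1}.
\]
Each $B_h-I$ has no constant term and has norm at most one. Let $\hat B_h$ be the truncation of $B_h$ at degree $\ell$. Words evaluate to monomials, so $\hat B_h-I\prec\psi$. When the four variables have norm at most $2\theta\le\ell^{-2}/2$, all the series converge, $\|X\|<1$, and $\|B_h-\hat B_h\|\le2^{-\ell}$.

It remains to identify $O$. If $S$ is symmetric, then $\mathcal S(S)+\mathcal S(S)^\top=S$ and $\mathcal S(S)\Sigma$ is symmetric. So \eqref{eq:fixed} implies that $\tilde B^\top\tilde C_1\tilde B=\tilde C_2$ and that $X\Sigma$ is symmetric. The matrices $(I+xX)\Sigma$, $0\le x\le1$, are symmetric and invertible, so $\tilde B\Sigma$ is positive definite.

Write $\tilde u_e=\bar C_1^{-1/2}u_e$ and $\tilde v_e=\bar C_2^{-1/2}v_e$, so that $Z^*(e,e')=\tilde u_e^\top\Sigma\tilde v_{e'}$. The kernel
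\[
\tilde u_e^\top\tilde B\tilde C_2^{-1}\tilde v_{e'}=u_e^\top B_1C_2^{-1}v_{e'}
\]
defines a partial isometry with the same row and column spaces as $Z^*$. Its product with $Z^{*\top}$ has the positive semidefinite kernel $\tilde u_e^\top\tilde B\Sigma\tilde u_{e'}$. Hence it equals $O$, and \eqref{eq:polar} follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:patch}]
Apply Lemma~\ref{lem:ops}(a) to $\bar C_h-I$ and $C_h-I$, to the average of $W$ over the far ends of each node, and to the near ends and the tensor average of each compound node. Apply (c) as well, and apply (b) to the at most $3\ell^4$ fields that appear in Step 3 below. These fields are fixed polynomials in the Gaussians. All the estimates hold together with probability at least $1-n^{-20}$. In particular, $Q_h$ has range $\cL_h$, and its nonzero eigenvalues are within $2\theta$ of one.

\emph{Step 1: the tangent space.}
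Let $\mathcal P_1$ be the space of fields that are constant on row nodes. Give it the squared norm obtained by averaging, under $\pi$, the quantity $\|u_e^\top A(e)\|^2$ on simple nodes and $\|A(e)\|_F^2$ on compound nodes. Fields of norm zero are identified with zero. Define $\mathcal P_2$ symmetrically. On $\mathcal P_1\oplus\mathcal P_2$, define
\[
\tau(A_1,A_2)(e,e')=u_e^\top\big(A_1(e)+A_2(e')\big)v_{e'},\qquad \iota(A_1,A_2)=\omega_{A_1+A_2}.
\]
The range of $\tau$ is the tangent space $\cT$, at $Z^*$, to the rank-$r$ operators from $\cL_2$ to $\cL_1$, and $\|\tau\|\le2$. We have $\iota=\diag\circ\,\tau$, where $\diag H$ is the function $e\mapsto H(e,e)$. By (A3), $\|\diag H\|\le n^{7/2}\|H\|_F$.

Let $\iota_h$ be the restriction of $\iota$ to $\mathcal P_h$. For a field $A$, let $\cG_1A(e)$ be the average of $PA(e')P'$ over a row draw $e'$ from $e$. Define $\cG_2$ with a column draw. Checking simple and compound nodes separately gives
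\[
\iota_h^\top\omega_A=\cG_hA,\qquad \iota_h\iota_h^\top=\Gamma_h,\qquad \|\iota_h^\top\iota_h-I\|\le6\theta .
\]
For the last bound, note that $\iota_h^\top\iota_h$ acts on a simple node by the average of $gg^\top$ over the far ends, and on a compound node by the average of $u_eu_e^\top\otimes v_ev_e^\top$.

The off-diagonal block $\iota_1^\top\iota_2$ of $\iota^\top\iota$ has the same nonzero singular values as $\Gamma_1^{1/2}\Gamma_2^{1/2}$. By Lemma~\ref{lem:ops}(c), all but at most $r^2$ eigenvalues of $\iota^\top\iota$ lie in $[1/(5t),3]$. The constant pairs $(A,-A)$ form an $r^2$-dimensional subspace of $\ker\tau\subseteq\ker\iota$. Hence $\ker\iota=\ker\tau$, and every $H\in\cT$ can be written as $H=\tau\xi$ with
\begin{equation}\label{eq:inj}
\tfrac12\|H\|_F\le\|\xi\|\le\sqrt{5t}\,\|\diag H\|\le n^4\|H\|_F .
\end{equation}

\emph{Step 2: the certificate.}
Let $y=\tau^\top O$, which is orthogonal to $\ker\iota$. By \eqref{eq:polar}, its components are $y_1=(\E P)B_1$ and $y_2=B_2(\E P')$, where the averages are over a row draw and a column draw respectively. Let $\hat y$ be obtained by replacing $B_h$ with $\hat B_h$. Then $\|\hat y-y\|\le n2^{-\ell}$. Starting from the constant field $A=I$, repeat $\ell^4$ times the update
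\begin{equation}\label{eq:iter}
\rho_h=\hat y_h-\cG_hA\quad(h=1,2),\qquad A\leftarrow A+\tfrac12(\rho_1+\rho_2).
\end{equation}
As an element of $\mathcal P_1\oplus\mathcal P_2$, the residual is $\rho=\hat y-\iota^\top\omega_A$. Its initial norm is $O(n)$, and each update multiplies it by $I-\frac12\iota^\top\iota$. This operator fixes $\ker\iota$ and has norm at most $1-1/(10t)$ on the orthogonal complement. The final field therefore satisfies
\[
\|y-\iota^\top\omega_A\|=O(ne^{-\ell/10})\le n^{-20},\qquad\|\omega_A\|\le n^3 .
\]
Put $Y=\Pi_1\omega_A\Pi_2$. For every $H=\Pi_1H\Pi_2$ we have $\ip YH=\ip{\omega_A}{\diag H}$. So $\tau^\top(O-Y)=y-\iota^\top\omega_A$, and \eqref{eq:inj} gives
\begin{equation}\label{eq:tangent}
\|Y_{\cT}-O\|_F\le n^{-16}.
\end{equation}
Here the subscripts $\cT$ and $\perp$ denote the components in $\cT$ and in its orthogonal complement.

\emph{Step 3: the norm of the certificate.}
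Now view \eqref{eq:iter} as a recursion for fields of polynomials in the Gaussians. Write $A\prec\phi$ if this holds at every link. The labels of a draw are spread, so $A\prec\phi$ implies $\E_hA\prec\phi$ and $(\cG_h-\E_h)A\prec(2z+z^2)\phi$.

In the initial residuals the identity matrices cancel. They are therefore $\prec\phi_0$, where
\[
\phi_0=\big[(1+z)(1+\psi)-1\big]+\big[(1+z)^2-1\big],\qquad \phi_0(\theta)=O(\ell^2\theta).
\]
Since $\E_1\rho_1=\rho_1$, one update changes the first residual into
\[
\tfrac12\rho_1-\tfrac12\E_1\rho_2-\tfrac12(\cG_1-\E_1)(\rho_1+\rho_2),
\]
and similarly for the second. Each update thus multiplies their common bound by $(1+z)^2$. The final field satisfies
\[
A-I\prec\ell^4(1+z)^{2\ell^4}\phi_0(z),
\]
and this polynomial has degree at most $3\ell^4$. Applying Lemma~\ref{lem:ops}(b) in each degree gives
\[
\|G_A-G_I\|\le3\ell^4(1+\theta)^{2\ell^4}\phi_0(\theta)=O(\ell^{-4}).
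\]
Since $t=\ell^3$, Lemma~\ref{lem:ops}(c) now yields
\[
\sigma_{r+1}(Y)\le(1-2\theta)^{-1}\sigma_{r+1}(G_A)\le1-1/(5t).
\]
The singular values of $O+Y_\perp$ consist of $r$ ones and those of $Y_\perp$. By \eqref{eq:tangent}, it follows that $\|Y_\perp\|\le1-1/(6t)$.

\emph{Step 4: recovery.}
Let $H=Z-Z^*$ and $\eta=\max_e|H(e,e)|$. The subgradient inequality for the nuclear norm, together with $|\ip YH|\le n^3\eta$, gives
\[
\|Z\|_*-\|Z^*\|_*\ge\ip OH+\|H_\perp\|_*\ge\frac{\|H_\perp\|_*}{6t}-n^3\eta-n^{-16}\|H_{\cT}\|_F .
\]
By \eqref{eq:inj}, $\|H_{\cT}\|_F\le n(\eta+n^4\|H_\perp\|_*)$. Substituting this bounds $\|H_\perp\|_*$, and then $\|H_{\cT}\|_F$, by the right side of \eqref{eq:sharp}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tensor}]
It suffices to exhibit one choice of vectors. Assign the rows independently and uniformly to $D$ groups. The number of neighbors of a given column in a given group is a sum of independent $[0,1]$-valued variables, with total mean at most one. So is the number of positions in a given group, divided by $D$. Such a sum exceeds $\ell$ with probability at most $e^{2-\ell}$, and there are at most $2n^2$ of them. Fix an assignment in which none exceeds $\ell$.

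Give each group its own $\ell$-dimensional coordinate subspace, and put its vectors $a_i$ in general position there. Put the $b_j$ in general position in $\RR^{D\ell}$. A linear relation among the tensors splits into one relation per group. A group meets at most $D\ell$ columns, so its relation splits into one per column. Each of these involves at most $\ell$ of the $a_i$, and is therefore trivial.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:expander}]
For a node set $S$, let $w(S)$ be the induced edge weight and let $\delta(S)=w(S)/\nu(S)$. Start with all nodes, so that $\delta\ge1/8$. If a node has degree less than $\delta(S)\nu(x)$, remove it. This does not decrease $\delta$.

If there is no such node and the eigenvalue condition fails, Cheeger's inequality \cite{chung} gives, by a sweep of the second eigenvector, a partition $S=S_1\cup S_2$ with $\operatorname{vol}S_1\le\operatorname{vol}S_2$ and cut weight $c\le(2/\ell)\operatorname{vol}S_1$. Here $\operatorname{vol}S_1=2w(S_1)+c$. If $\delta(S_2)\ge\delta(S)$, pass to $S_2$. Otherwise $w(S_1)+c\ge\delta(S)\nu(S_1)$, which gives $\delta(S_1)\ge(1-4/\ell)\delta(S)$. In that case pass to $S_1$, and note that $w(S_1)\le w(S)/2$.

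While $\delta\ge1/16$ we have $w\ge1$, so there are at most $6\log_2n$ halvings. Since $(1-4/\ell)^{6\log_2n+1}\ge1/2$, the density never falls below $1/16$. Every step removes a node, so the process ends with the required subgraph.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:delete}]
The target vertices are never deleted. It suffices to show that every rank-$R$ flex of the pattern after the deletion extends to a flex of the pattern before it. In Step 2, the deleted vertex has fewer than $D\le R$ known entries. The vectors of its neighbors are independent, so its equations \eqref{eq:flex} can be solved.

In Step 3, call a vertex of the block $I\times J$ \emph{shared} if it is not private. A shared vertex sends a bundle either to a node of this block or from one. So there are fewer than $d$ shared vertices, and private vertices exist. Let $F$ be the set of free entries at private vertices. Then $|F|<d^2$, and each entry of $F$ joins a private vertex to a vertex outside the block. Private vertices have degree less than $D$ in $F$. Outside vertices have degree less than $r$ in $F$, because Step 1 does not apply.

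Given a flex on the surviving vertices, we seek $S\in\RR^{R\times R}$ such that
\begin{equation}\label{eq:body}
\dot a_i=S^\top a_i,\qquad\dot b_j=-Sb_j
\end{equation}
on the shared vertices. We then use \eqref{eq:body} to define the flex on the private vertices, which satisfies all equations inside the block. Such an $S$ exists. Indeed, the shared $a_i$ are independent, so are the shared $b_j$, and the compatibility conditions are the equations \eqref{eq:flex} between shared rows and shared columns.

We may still add to $S$ any bilinear form on the quotients of $\RR^R$ by the spans of the shared $a_i$ and of the shared $b_j$. These quotients have dimension at least $R-d\ge D\ell$. The vertices met by $F$ are not shared, so their vectors have generic images in the quotients. By Lemma~\ref{lem:tensor}, the values $a_i^\top Sb_j$, $(i,j)\in F$, can be prescribed arbitrarily. The equations for $F$ prescribe exactly these values.
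\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:exists}]
Give simple nodes size $D$ and compound nodes size $d^2$. Suppose there are $m_1$ simple nodes other than those of $i_0,j_0$, and $m_2$ blocks. Put $q=Dm_1+d^2m_2$. A third vertex survives, so $q\ge D$, and the total size is at most $2q+2D\le4q$.

The degree of a simple node equals the load of its vertex. Since Steps 2 and 3 do not apply, the degrees sum to at least $q$. The total weight is thus at least $q/2$. It is at most $n^2+n^4d\le n^6$.

Apply Lemma~\ref{lem:expander}. In the resulting subgraph, simple nodes have degree at least $D/16=2d$, and compound nodes have degree at least $d^2/16$. For a bipartite graph, the eigenvalue bound is (A2). Every link has weight at least $1/n$, which gives (A3).

We verify (A1) for row nodes. The subgraph is induced, so each bundle survives entirely or not at all. At a simple node, a given column receives at most one free link, and at most a $1/d$ fraction of each bundle. Its probability is at most $2/d$.

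At the row node of a block $I\times J$ there are three kinds of links: free entries of owned rows, bundles sent by owned rows, and bundles sent by columns of $J$.
\begin{itemize}[nosep,leftmargin=*]
\item A given row carries weight less than $D$ in the first two kinds, and at most a $1/d$ fraction of the third. Its probability is at most $16D/d^2+1/d=513/d$.
\item A given column carries weight less than $r$ in the first kind, because Step 1 does not apply. It carries at most a $1/d$ fraction of the second kind, and weight at most $d$ in the third. Its probability is at most $33/d$.
\item A given position carries weight at most $1+D/d+1=34$. Its probability is at most $544/d^2$.
\end{itemize}
Since $d=600s$, these bounds imply (A1).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:progress}]
Suppose a patch has no compound node. Then its links are free entries and its degrees are at least $2d$. So $I'\times J'$ is a valid block, and it covers an entry that was free. Between consecutive deletions, the set of covered entries only grows. There are fewer than $n$ deletions, so there are at most $n^3$ such merges, and at most $n^3$ blocks are ever created. In particular, Lemma~\ref{lem:exists} applies throughout.

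Now suppose the patch contains a node of a block $I\times J$, say its row node. We claim that the merge enlarges $K$. Assume instead that $I'\times J'\subseteq K$ beforehand. By (A1), $|I'\cap I|\ge r$ and $|J'|\ge r$. Step 1 does not apply, so $J'\subseteq J$, and then $I'\subseteq I$. Any other block with a node in the patch also contains $I'\times J'$. It then shares $r$ rows and $r$ columns with $I\times J$, and so equals it, again because Step 1 does not apply.

Thus the patch has no free links, and its compound nodes come from a single block. Every link lies in a bundle sent to this block by a vertex that it does not own. The home of that vertex must be a simple node, and its degree in the patch is exactly $d$. This contradicts Lemma~\ref{lem:exists}.

An entry leaves $K$ only when its row or column is deleted, so there are at most $n^2$ merges of the second kind. Finally, each block absorbs each vertex at most once.
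\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose $(i_0,j_0)\in\cl_R(\Omega)$. Adding entries to $K$ preserves the property $(i_0,j_0)\in\cl_R(K)$, and so do deletions, by Lemma~\ref{lem:delete}. The algorithm abstains only when $K$ is empty, and $\cl_R(\emptyset)=\emptyset$. By Lemma~\ref{lem:progress}, it therefore returns a value.

Over all targets, at most $2n^5$ patches are used, and they depend only on $\Omega$ and $r$. Theorem~\ref{thm:patch} holds for all of them except with probability $2n^{-15}$. Every $r\times r$ submatrix of $M^*$ is almost surely invertible. By induction on the steps, all computed values are exact.

For the bit model, represent each compound node using $r$ fixed columns, or rows, of its block. The algorithm then uses at most $n^{10}$ square submatrices of $U$ and $V$, all fixed in advance. In an $r\times r$ Gaussian matrix, the distance from a column to the span of the others is distributed as $|N(0,1)|$. So all these submatrices have least singular value at least $n^{-40}$, except with probability $n^{-20}$.

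Let $\Lambda$ denote a quantity of the form $(n2^b)^{O(1)}$, and suppose the known entries have error at most $\delta$, with $\Lambda\delta$ small. An absorption then has error at most $\Lambda\delta$. In a merge, the computed projections $\tilde\Pi_h$ are within $\Lambda\delta$ of $\Pi_h$. Solve \eqref{eq:sur} with these projections, allowing a tolerance $\Lambda\delta$ on the diagonal and $\delta$ in the objective. For a suitable tolerance, $\tilde\Pi_1Z^*\tilde\Pi_2$ is feasible with slack $\delta$, and its nuclear norm is at most $\|Z^*\|_*$. The ellipsoid method therefore finds a solution $\tilde Z$ in time polynomial in $n$, $b$ and $\log(1/\delta)$. Applying \eqref{eq:sharp} to $\Pi_1\tilde Z\Pi_2$, and using (A3), shows that the new entries have error at most $\Lambda\delta$.

Each target takes $O(n^4)$ steps, so $O(n^4(b+\log n))$ bits of initial precision suffice.
\end{proof}

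\begin{proof}[Proof of Corollary~\ref{cor:full}]
We show that no deletion occurs, so that the algorithm never abstains. Under either hypothesis, every vertex has at least $R$ observed entries. For completability, this holds because a vertex of smaller degree has a flex that changes one of its unobserved entries. So the first deletion cannot be Step 2. Suppose it is Step 3, and use the notation from the proof of Lemma~\ref{lem:delete}. Some vertex lies outside the block, since the target is unknown.

Assume $\Omega$ is completable at rank $R$. A private vertex has more than $R-D$ neighbors in the block. So there are more than $d$ private vertices on the opposite side, and hence on both sides. Take an outside vertex, say a column $j$. It has fewer than $r$ known entries in $I$, so there is a private row $i$ with $(i,j)\notin K$. Apply the extension argument to $F\cup\{(i,j)\}$, starting from the zero flex. It gives a flex of $K\supseteq\Omega$ that violates \eqref{eq:flex} at $(i,j)$, a contradiction.

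Assume $\Omega$ is $R^2$-connected. Then $n>3d^2$, so there are at least $d^2$ private vertices or at least $d^2$ outside vertices. Remove the shared vertices and the endpoints of $F$ in the larger of these two sets. This disconnects $K$ and removes fewer than $2d^2$ vertices, a contradiction.

For $M^*=U_0\Sigma U_0^\top$, take $V=U$, so that row $i$ and column $i$ have the same Gaussian label. The proof of Theorem~\ref{thm:patch} used the independence of $U$ and $V$ only to show that the two labels of a draw are spread. For this we now also need $\Pr(i_e=j_e)\le1/s$ in each compound node.

Without deletions, every computed entry lies in a block by the time the next patch is formed. For a merge with a compound node this follows from Step 1, as in the proof of Lemma~\ref{lem:progress}. So the free entries belong to $\Omega$ and are off the diagonal. Diagonal positions carry at most a $1/d$ fraction of each bundle, which gives the required bound.
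\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:dist}]
A position lies in $\cl_R(\Omega)$ exactly when its linear form \eqref{eq:flex} lies in the span of the forms of $\Omega$. These forms belong to a space of dimension $Rn$. Among any $m+1$ of them, at most $Rn$ lie outside the span of the others. Exchangeability and Theorem~\ref{thm:main} give (i). In any sequence, at most $Rn$ forms lie outside the span of their predecessors. Applying Theorem~\ref{thm:main} to each of the at most $n^2$ prefixes gives (ii).
\end{proof}

\end{document}
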